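\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\indent\it Proof:}}{\hfill$\blacksquare$\par}
\newcommand{\dir}{\operatorname{dir}}

\begin{document}
\begin{frontmatter}

\title{Optimal Accuracy of Bearing-only Tracking for Unknown Maneuvering Targets: Random Trajectories and a Half-derivative Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to constant factors, how accurately one input-constrained vehicle can track an unknown maneuvering target from bearings. The vehicle has a bounded $m$-th derivative of position. The target follows any trajectory of H\"older smoothness $\beta$ and may react to the vehicle after a delay. First, a trajectory made of short random pulses is proposed together with a linear least-squares estimator, and a probabilistic error bound is proved. A matching lower bound is then established for all randomized feedback planners and all estimators. The two bounds give the minimax error as a function of sampling period, noise level, input limit and reaction delay, without logarithmic gaps. For a fixed positive delay, the error vanishes under dense sampling if and only if $\beta>m-1/2$. For zero delay the threshold is $\beta>m$. In particular, with exact bearings and sampling period $T$, a vehicle with arbitrarily small acceleration tracks a target with arbitrarily large bounded acceleration with optimal error of order $T^{2/5}$, whereas every deterministic planner has an error floor.
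\end{abstract}
\end{frontmatter}

\section{Introduction}

A passive sensor on an autonomous underwater vehicle (AUV) reports the direction to a target. The range must be inferred from the parallax that the AUV creates by moving. When the target maneuvers in an unknown way, its own motion can be mistaken for parallax. The achievable accuracy then depends on the AUV trajectory, which is limited by the actuators.

The classical theory treats parametric targets. \citet{nardone} gave observability criteria for constant velocity, and \citet{fogel} treated polynomial motion; see also \citet{jauffret}. These results require the observer to move with higher order than the target. Within parametric or Markov target models, observer trajectories have been designed from the Fisher information \citep{oshman,li} and by reinforcement learning \citep{ristic}. \citet{gassiat} proved asymptotic efficiency results for a parametric trajectory with a random perturbation. For a slowly drifting target, circumnavigation gives convergence to a neighborhood whose size depends on the drift \citep{deghat}. Recently, \citet{zhang} described higher-order observer motion as widely believed to be necessary, and removed it for multicopter targets by also measuring their attitude.

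The closest work is \citet{fu}, where the parametric model is dropped. The target is given a Gaussian process (GP) prior, the AUV has bounded forces, and the question is raised of which bearing data allow an unknown maneuvering target to be tracked. An error bound is derived in terms of the condition number of a cumulative bearing matrix, and the planner steers toward uniformly rotating bearings. That bound never falls below a fixed fraction of the prior uncertainty, and no converse is given. It has therefore remained open whether the error can be driven to zero, how fast, and by which trajectory. To the best of our knowledge, matching upper and lower bounds have not been published for any nonparametric target class with an input-constrained observer.

We answer these questions for H\"older classes of every order, in every dimension $d\ge2$. The contributions are as follows.

1) We construct a feasible random trajectory and a closed-form estimator, and prove a high-probability error bound (Theorem \ref{upper}). It covers exact and noisy bearings, and targets that watch the AUV and react to it. It applies even when the target can perform every maneuver that the AUV can.

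2) We prove that no feedback planner and no estimator improves on this bound by more than a constant factor (Theorem \ref{lower}). This determines the minimax error (Theorem \ref{main}).

3) We obtain sharp conditions for consistent tracking. An observer that is unpredictable gains exactly half a derivative over one that can be imitated (Corollary \ref{thresholds}). With exact bearings, every deterministic planner is suboptimal by a power of the sampling period whenever consistent tracking is possible (Corollary \ref{det}).

Several ingredients come from earlier work. Pseudo linear equations go back to \citet{lindgren}, and instrumental variables were applied to bearings by \citet{chan}. That random inputs permit regression under arbitrary disturbances is due to \citet{goldenshluger} and \citet{granichin}. Differencing away a smooth nuisance is standard in partially linear models \citep{wang}. The roles of randomization and adversarial delay have counterparts in channel coding \citep{blackwell,dey}. The lower bound uses two mixture hypotheses \citep{tsybakov}. The difficulties particular to our problem are that the input must be smooth, the measurement is nonlinear, and the line of sight is chosen by feedback.

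Section 2 states the problem. Section 3 presents the tracker and its error bound. Section 4 gives the lower bound and its consequences. Section 5 specializes the results to force-limited AUVs, and Section 6 concludes. The two main proofs are in the appendices.

{\it Notations:} $\|\cdot\|$ is the Euclidean or Frobenius norm, $x_+=\max\{x,0\}$, and $v\wedge w=vw^\top-wv^\top$. We write $\dir(q)=q/\|q\|$, with $\dir(0)=0$. For $\beta>0$ let $K=\lceil\beta\rceil$. For $f$ on $[0,1]$, $|f|_\beta$ is the largest of the numbers $\|f^{(i)}\|_\infty$, $1\le i<K$, and
\[
\sup_{s\ne t}\frac{\|f^{(K-1)}(t)-f^{(K-1)}(s)\|}{|t-s|^{\beta-K+1}} .
\]
We put $\|f\|_\beta=\|f\|_\infty+|f|_\beta$. Positive constants $c,C,\nu_0$ may change from line to line. They depend only on the parameters $d,m,\beta,L,\bar A,r,R$ below, and never on $T,\sigma,A,\Delta$. The symbols $O(\cdot)$ and $\asymp$ refer to such constants.

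\section{Problem Statement}

\subsection{System Models}

The mission takes place in $\mathbb R^d$, $d\ge2$, during the time interval $[0,1]$. Fix an integer $m\ge1$ and an input limit $0<A\le\bar A$. The AUV starts at rest at the origin, and its path $p$ belongs to
\[
\mathcal A=\{p\in C^{m-1}((-\infty,1];\mathbb R^d):\ p=0\text{ on }(-\infty,0],\ p^{(m-1)}\text{ is }A\text{-Lipschitz}\}.
\]
All derivatives of $p$ of order $0,\dots,m$ are then bounded by $A$. The case $m=2$ describes bounded forces.

Fix $L>0$ and $R>2r>0$. The target trajectory $P$ belongs to
\[
\Sigma=\{P:[0,1]\to\mathbb R^d:\ |P|_\beta\le L,\ \ 2r\le\|P(t)\|\le R\ \text{ for all }t\}.
\]
For $\beta=2$, the first condition says that speed and acceleration are at most $L$. No relation between $L$ and $A$ is assumed.

The target may be evasive. A {\it strategy with reaction delay} $\Delta\in[0,1]$ is a Borel map $\Gamma:\mathcal A\to\Sigma$ such that $\Gamma(p)=\Gamma(\tilde p)$ on $[0,t]$ whenever $p=\tilde p$ on $(-\infty,t-\Delta]$. The target follows $P=\Gamma(p)$. For $\Delta=0$ it reacts instantly. For $\Delta=1$ the strategies are the fixed trajectories in $\Sigma$, which models a target unaware of the AUV.

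\subsection{Bearing Measurement Model}

Let $1/T$ be an integer and let $t_k=kT$, $0\le k\le1/T$. The AUV knows its own position and measures
\begin{equation}\label{meas}
y(t_k)=\lambda(t_k)+\sigma\varepsilon_k,\qquad \lambda(t)=\dir(P(t)-p(t)),
\end{equation}
where $\sigma\ge0$ and the $\varepsilon_k$ are independent $\mathcal N(0,I_d)$ vectors. The case $\sigma=0$ is the measurement model of \citet{fu}.

\subsection{Objectives}

A {\it tracker} has a private random seed, independent of the noise. At time $t_k$ it chooses $p$ on $[t_k,t_{k+1}]$ as a measurable function of the seed and of $y(t_0),\dots,y(t_k)$, in such a way that $p\in\mathcal A$ for all data. At time $1$ it outputs an estimate $\hat P(1)$. A run is {\it $\epsilon$-successful} if
\begin{equation}\label{success}
\|\hat P(1)-P(1)\|\le\epsilon\qquad\text{and}\qquad\min_{0\le t\le1}\|P(t)-p(t)\|\ge r .
\end{equation}
Thus the AUV may approach or circle the target as long as it keeps the stand-off distance $r$. Our goal is to find the minimax error
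\[
\mathcal E^\star=\inf\Big\{\epsilon:\ \text{some tracker has }\inf_\Gamma\mathbb P(\text{the run is $\epsilon$-successful})\ge\tfrac23\Big\},
\]
where $\Gamma$ ranges over strategies with delay $\Delta$, and a tracker that attains it.

\section{Bearing-only Target Tracking with Random Pulses}

\subsection{Time Scales}

Define
\[
\nu=T\sigma^2+T^{2\beta+1},\qquad \tau_+=\nu^{\frac1{2\beta+1}},\qquad
\tau_-=\begin{cases}(A\nu^\beta)^{\frac1{2\beta^2+\beta-m}},&\beta>m,\\ (\nu/A^2)^{\frac1{2m}},&\beta\le m.\end{cases}
\]
The {\it pulse duration} $\ell$ and the {\it window length} $h$ are
\begin{equation}\label{scales}
\ell=\min\{\tau_+,\max\{\tau_-,\Delta\}\},\qquad
h=\min\Big\{1,\Big(\frac{\nu}{A^2\ell^{2m}}\Big)^{\frac1{2\beta+1}}\Big\}.
\end{equation}
Here $\nu$ is an effective noise intensity. Its second term is present because the target can add an arbitrary displacement of order $T^\beta$ at each sample. A pulse of duration $\ell$ creates a baseline of order $A\ell^m$, which favors long pulses. However, beyond $\tau_+$ the target's maneuvers exceed the noise, and beyond $\max\{\tau_-,\Delta\}$ the target can imitate the pulse well enough to bias the estimate.

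Throughout, $\nu\le\nu_0$ for a small constant $\nu_0$. In particular $\tau_+\le1$ and $\bar A\tau_+^m\le1$, so that
\begin{equation}\label{F1}
\max\{T,\ell\}\le\tau_+\le h\le1,\qquad A^2\ell^{2m}h^{2\beta+1}\le\nu,
\end{equation}
with equality in the last relation if $h<1$.

For $\beta>m$, $\tau_-$ is the value of $\ell$ at which the increasing function $\ell^{\beta-m}$ meets the decreasing function $A(\nu/(A^2\ell^{2m}))^{\beta/(2\beta+1)}$. For $\beta\le m$, the inequality $\ell\le\tau_-$ forces $h=1$. Also, $\ell>\Delta$ implies $\ell\le\tau_-$, and $\ell<\tau_+$ implies $\ell=\max\{\tau_-,\Delta\}$. Hence
\begin{align}
\ell>\Delta\ \text{ and }\ h<1\quad&\Longrightarrow\quad \ell^\beta\le A\ell^mh^\beta,\label{F2}\\
\ell<\tau_+\ \text{ and }\ \beta>m\quad&\Longrightarrow\quad A\ell^mh^\beta\le\ell^\beta.\label{F3}
\end{align}

\subsection{Trajectory and Estimator}

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1/2]$ and equals $1$ on $[-1/2,0]$. Put
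\[
b=T\lceil\ell/T\rceil,\qquad B=(K+1)b,\qquad s_i=iB,\qquad a=\frac{A\ell^m}{\sqrt d\,\|\psi^{(m)}\|_\infty}.
\]
Draw $\xi_1,\xi_2,\dots$ independently and uniformly from $\{-1,1\}^d$. The AUV follows
\begin{equation}\label{path}
p(t)=a\sum_{i\ge1}\xi_i\,\psi\Big(\frac{t-s_i}{\ell}\Big).
\end{equation}
The pulses have disjoint supports in $(0,\infty)$, so $p\in\mathcal A$. For small $\nu_0$ we have $\|p\|_\infty\le r$, so the stand-off condition always holds.

Let $n=\lceil h/B\rceil$ and $H=nB$. At a time $\bar t\in[H,1]$ that is a multiple of $B$, the estimator uses the $n$ pulses with $s_i\in(\bar t-H,\bar t]$. Let $S_i$ be the set of sampling times in $[s_i-\ell/2,s_i]$. These sets have equal size, and we put $N=n|S_i|$. Write
\[
x(t)=\frac{t-\bar t+H}{H},\qquad \nabla f(t)=\sum_{l=0}^K(-1)^l\binom Kl f(t-lb).
\]
For an $\mathbb R^d$-valued function $f$ and $0\le j<K$, define
\begin{align*}
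U_j(f)&=\frac1N\sum_i\sum_{t\in S_i}x(t)^j\,(y\wedge f)(t),\\
V_j(f)&=\frac1{aN}\sum_i\sum_{t\in S_i}x(t)^j\,\big[\nabla(y\wedge f)(t)\big]\,\xi_i,
\end{align*}
where $i$ runs over the $n$ pulses. Stack them into $\mathcal M(f)=(U_j(f),V_j(f))_{j<K}$. With $\mathcal P$ the space of $\mathbb R^d$-valued polynomials of degree less than $K$, the estimate is
\begin{equation}\label{est}
\hat P=\underset{\pi\in\mathcal P}{\arg\min}\ \|\mathcal M(\pi-p)\|.
\end{equation}
This is a linear least-squares problem in $dK$ unknowns; in case of a tie we take the solution of least norm.

The estimator rests on the exact identity $\lambda\wedge(P-p)=0$. The equations $U_j$ locate the target across the line of sight. In $V_j$, differencing suppresses smooth motion, and correlation with $\xi_i$ averages out the maneuvers that remain. What is left is parallax, which gives the range.

\subsection{Probabilistic Tracking Error Bound}

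\begin{theorem}\label{upper}
Let $\beta>m-1/2$ and $\gamma=m/(2\beta+1)$. There are constants $\nu_0,C>0$ and $c\in(0,1)$ with the following property. If $\nu\le\nu_0$ and $1\le u\le ch^{-\gamma}$, then for every strategy with delay $\Delta$ and every $\bar t$ as above, the tracker \eqref{path}--\eqref{est} satisfies
\[
\mathbb P\Big(\|\hat P(t)-P(t)\|\le Cu\,h^\beta,\ \ \forall t\in[\bar t-H,\bar t+H]\cap[0,1]\Big)\ge1-Ce^{-u^2}.
\]
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\begin{remark}
Suppose that $\beta\le m$ and that $P$ satisfies the constraints of $\Sigma$ strictly. For any $p\in\mathcal A$ and small $\epsilon$, the trajectory $P+\epsilon(P-p)$ lies in $\Sigma$ and has the same bearings as $P$. So no AUV path makes the range observable in the classical sense. Theorem \ref{upper} still gives consistency for $m-1/2<\beta\le m$ and fixed $\Delta>0$. The reason is that the alternative trajectory contains the signs $\xi_i$, which the target cannot learn in time.
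\end{remark}

\begin{remark}
Bearings depend only on relative position. The pulses can therefore be added to any preplanned path $p_0$ with bounded $|p_0|_\beta$ and $2r\le\|P-p_0\|\le R$. Theorem \ref{upper} then applies to $P-p_0$, and $A$ is the input margin left over by $p_0$.
\end{remark}

\section{Limits of Trajectory Optimization for Unknown Target Tracking}

\subsection{Lower Bound and Minimax Error}

The trajectory \eqref{path} ignores the measurements. The next result shows that feedback cannot improve the order of the error.

\begin{theorem}\label{lower}
Let $\beta>0$. There are constants $\nu_0,c>0$ such that, if $\nu\le\nu_0$, then for every tracker there is a strategy with delay $\Delta$ against which the run is $ch^\beta$-successful with probability less than $2/3$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The proof rescales the relative position by a factor that grows to $1+ch^\beta$ over the final window. This leaves the bearings unchanged but adds a small multiple of the AUV path to the target path. That term is then hidden, scale by scale and causally, in random target maneuvers or in a delayed imitation of the AUV.

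\begin{theorem}\label{main}
For all $d\ge2$, $m\ge1$ and $\beta>0$, and uniformly over $\nu\le\nu_0$, $0<A\le\bar A$ and $0\le\Delta\le1$,
\[
\mathcal E^\star\asymp h^\beta=\min\Big\{1,\Big(\frac{T\sigma^2+T^{2\beta+1}}{A^2\ell^{2m}}\Big)^{\frac\beta{2\beta+1}}\Big\},
\]
where $\ell$ is given by \eqref{scales}.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, suppose first that $\beta>m-1/2$, and fix $u\ge1$ with $Ce^{-u^2}\le1/3$ in Theorem \ref{upper}. If $h$ is below a small constant, then $u\le ch^{-\gamma}$ and $H\le h+B\le(2K+3)h\le1/2$. Take for $\bar t$ the largest multiple of $B$ in $[0,1]$. Then $H\le\bar t\le1\le\bar t+H$, and Theorem \ref{upper} gives $\mathcal E^\star\le Ch^\beta$.

In all other cases $h\ge c$. Indeed, $\beta\le m-1/2$ implies $\ell^{2m}\le\tau_+^{2m}\le\nu$. The AUV then stays at the origin and outputs $0$, with error at most $R\le Ch^\beta$.
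\end{proof}

\subsection{Thresholds for Consistent Tracking}

Substituting \eqref{scales} into Theorem \ref{main} gives the two extreme regimes.

\begin{corollary}\label{thresholds}
Fix $A$ and $\sigma\ge0$, and let $T\to0$. With constants that may depend on $A$, the following hold.

(a) If $\Delta\ge\tau_+$, in particular if $\Delta>0$ is fixed, then
\[
\mathcal E^\star\asymp\nu^{\frac{\beta(2\beta+1-2m)}{(2\beta+1)^2}}\ \text{ for }\beta>m-\tfrac12,\qquad \mathcal E^\star\asymp1\ \text{ for }\beta\le m-\tfrac12 .
\]

(b) If $\Delta=0$, then
\[
\mathcal E^\star\asymp\nu^{\frac{\beta(\beta-m)}{2\beta^2+\beta-m}}\ \text{ for }\beta>m,\qquad \mathcal E^\star\asymp1\ \text{ for }\beta\le m .
\]
\end{corollary}

Thus a target with any fixed positive reaction delay is, in order of magnitude, no harder to track than one that never detects the AUV.

\subsection{Deterministic Planners}

\begin{corollary}\label{det}
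Let $\nu\le\nu_0$, and let $h_0$ be the value of $h$ for $\Delta=0$. Consider a tracker whose path is deterministic and fixed in advance, or let $\sigma=0$ and consider any feedback tracker that uses no seed. Then there is a fixed, non-reacting trajectory $P\in\Sigma$ for which the run is $ch_0^\beta$-successful with probability less than $2/3$.
\end{corollary}
\begin{proof}
Let $\Gamma$ be the strategy given by Theorem \ref{lower} for $\Delta=0$. In both cases the path $p$ followed against $\Gamma$ is non-random, and so is $P=\Gamma(p)$. By induction over the samples, the fixed trajectory $P$ produces the same run as $\Gamma$.
\end{proof}

Such trackers therefore do no better than the rate in Corollary \ref{thresholds}(b), even against unaware targets, for which \eqref{path} achieves the rate in (a). For $m-1/2<\beta\le m$ this separates an error floor from convergence. For $\beta>m$ the two rates differ by the factor $(\tau_+/\tau_-)^{2m\beta/(2\beta+1)}$, which grows as a power of $1/T$.

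\section{Examples and Comparison}

\subsection{Force-limited AUVs}

Consider the fully actuated model of \citet{fossen} used by \citet{fu}, starting from rest, with fixed positive limits on forces and moment. The inertia matrix is positive definite, the Coriolis term does no work, and the damping is dissipative. Hence the kinetic energy, and with it the acceleration, is bounded on $[0,1]$. Conversely, any path from rest with small enough acceleration can be followed at constant yaw within the input limits.

The feasible paths thus lie between two classes $\mathcal A$ with $m=2$ and fixed limits $A_1\le A_2$. Applying the upper bound with $A_1$ and the lower bound with $A_2$ shows that Corollaries \ref{thresholds} and \ref{det} hold for this model. Table \ref{tab} lists some cases.

\begin{table}[h]
\centering
\caption{Order of the minimax error for a force-limited AUV as $T\to0$.}\label{tab}
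\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{exact bearings}&\multicolumn{2}{c}{fixed $\sigma>0$}\\
Target class&fixed $\Delta>0$&$\Delta=0$&fixed $\Delta>0$&$\Delta=0$\\
\hline
$\beta\le3/2$&$1$&$1$&$1$&$1$\\
$\beta=2$&$T^{2/5}$&$1$&$T^{2/25}$&$1$\\
$\beta=3$&$T^{9/7}$&$T^{21/19}$&$T^{9/49}$&$T^{3/19}$\\
\hline
\end{tabular}
\end{table}

When both vehicles have bounded acceleration ($m=\beta=2$) and the bearings are exact, Theorem \ref{main} reads
\[
\mathcal E^\star\asymp\min\Big\{1,\Big(\frac{T^5}{A^2\min\{T,\Delta\}^4}\Big)^{2/5}\Big\},
\]
with value $1$ at $\Delta=0$. If $\Delta\ge T$, the error vanishes exactly when $A/\sqrt T\to0$ fails in the strong sense that $A/\sqrt T\to\infty$, however large the fixed bound $L$ is. If $A$ is fixed, it vanishes exactly when $\Delta/T^{5/4}\to\infty$.

\subsection{Comparison with the Condition-number Criterion}

In Theorem 1 of \citet{fu}, the squared error radius at time $t$ is proportional to
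\[
k(t,t)-\frac{\min_i k(t,t_i)^2}{\sqrt{d/(d-1)}\,\max_ik(t_i,t_i)\,{\rm cond}\big(\sum_i(I-\lambda(t_i)\lambda(t_i)^\top)\big)},
\]
where $k$ is the prior kernel. By the Cauchy--Schwarz inequality this is at least $(1-\sqrt{(d-1)/d})\,k(t,t)$ for all data, so it cannot certify convergence.

A small condition number is also not needed for convergence. Along \eqref{path}, all true bearings in a window lie within $Ch^{\min\{\beta,1\}}$ of one direction. The condition number over the window thus tends to infinity as $h\to0$, while the error tends to zero at the optimal rate.

Finally, with exact bearings and a deterministic solver, the planner of \citet{fu} falls under Corollary \ref{det}. This is a worst-case statement over $\Sigma$. It does not conflict with good performance on the very smooth trajectories favored by a squared exponential prior.

\section{Conclusions and Future Work}

The minimax error of bearing-only tracking has been determined for an input-constrained observer and a H\"older target with any reaction delay. The observer need not be more agile than the target. Short random pulses attain the optimal order, and they give consistent tracking up to the sharp threshold $\beta>m-1/2$.

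The results concern orders of magnitude. The constants have not been optimized, and no simulations are reported. The tracker is tuned with $\beta$, $\sigma$ and a lower bound on the delay, and it relies on exact knowledge of its own small displacements. Adaptation to unknown smoothness and the effect of navigation errors remain to be studied.

\appendix
\section{Proof of Theorem 1}

Renumber the pulses of the window as $1,\dots,n$, and put $s_0=\bar t-H$. We condition on the signs of all earlier pulses. Let $\mathcal F_i$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_i$.

The hypothesis gives $h<1$, so $A^2\ell^{2m}h^{2\beta+1}=\nu$. By \eqref{F1}, $\ell\le b\le2\tau_+$ and $h\le H\le Ch$. Since $|S_i|=\lfloor\ell/(2T)\rfloor+1\ge b/(2T)$, we have $N\ge ch/T$. Also
\[
1/n\le Cb/h\le C\tau_+/h=C(A\ell^m)^{2/(2\beta+1)}\le Ch^{2\gamma}.
\]
As $\gamma<\min\{\beta,1\}$, these facts give
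\begin{equation}\label{A1}
\frac{b^\beta}{a\sqrt n}+\frac{\sigma}{a\sqrt N}\le\frac{C\sqrt\nu}{A\ell^m\sqrt h}=Ch^\beta,\qquad
a+\frac1{\sqrt n}+h^{\min\{\beta,1\}}\le Ch^\gamma .
\end{equation}

For $t\in S_i$ and $1\le l\le K$, the sampling time $t-lb$ lies in $[s_{i-1}+\ell/2,\ s_i-\ell]$, where $p=0$. At $t$ itself, $p(t)=a\xi_i$. The times $t-lb$, for $0\le l\le K$ and $t\in\bigcup_iS_i$, are all distinct. The operator $\nabla$ annihilates polynomials of degree less than $K$, so Taylor's formula gives
\begin{equation}\label{A2}
\|\nabla f(t)\|\le Cb^\beta|f|_\beta .
\end{equation}

{\it Step 1. Removing the reaction of the target.} Let $p^{[i]}\in\mathcal A$ be the path with pulses $i,i+1,\dots$ deleted. Put $P_i=\Gamma(p^{[i]})$ and $\lambda_i=\dir\circ P_i$. These functions are $\mathcal F_{i-1}$-measurable, and $\|P_i\|_\beta+\|\lambda_i\|_\beta\le C$.

The paths $p$ and $p^{[i]}$ agree up to time $s_i-\ell$. Hence $P$ and $P_i$, together with their first $K-1$ derivatives, agree up to time $\min\{1,s_i-\ell+\Delta\}$. By Taylor's formula and \eqref{F2},
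\begin{equation}\label{A3}
\|P(t)-P_i(t)\|\le C(\ell-\Delta)_+^\beta\le Cah^\beta,\qquad t\in S_i .
\end{equation}

Let $\pi^\star\in\mathcal P$ be the Taylor polynomial of $P$ at $s_0$, and put
\[
\rho=\|P(s_0)\|,\qquad \lambda_\circ=P(s_0)/\rho,\qquad \Lambda=I-\lambda_\circ\lambda_\circ^\top .
\]
These are non-random, because $P=P_1$ near $s_0$. We have $\|\pi^\star\|_\beta\le C$, and $\|P-\pi^\star\|\le Ch^\beta$ on $[s_0,s_0+2H]\cap[0,1]$.

For $t\in S_i$ put $D_t=\lambda(t)-\lambda_i(t)$. The map $\dir$ is Lipschitz and has bounded derivatives on $\{\|q\|\ge r\}$, and its derivative at $P(t)$ is $\Lambda/\rho+O(h^\gamma)$. By \eqref{A1} and \eqref{A3},
\begin{equation}\label{A4}
D_t=-\frac a\rho\Lambda\xi_i+O(ah^\gamma).
\end{equation}
At the times $t-lb$ with $1\le l\le K$, we have $P=P_i$ and $\lambda=\lambda_i$.

{\it Step 2. Concentration.} Each of the following bounds fails with probability at most $Ce^{-u^2}$, and each is used at most $C$ times.

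First, let $G_t$, $t\in S_i$, be $\mathcal F_{i-1}$-measurable matrices of norm at most $G$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{A5}
\Big\|\frac1N\sum_i\sum_{t\in S_i}G_t\xi_i\Big\|\le\frac{CuG}{\sqrt n}.
\end{equation}

Second, let $f$ depend only on the signs and satisfy $\|f\|\le C$ on the window. The noise is independent of the signs, and no sample is used twice in $U_j$ or in $V_j$. Given the signs, the noise parts of $U_j(f)$ and $V_j(f)$ are therefore centered Gaussian with standard deviations at most $C\sigma/(a\sqrt N)$. By \eqref{A1} they are at most $Cuh^\beta$. In Steps 3 and 4 we may thus replace $y$ by $\lambda$ at this cost.

{\it Step 3. The residual at $\pi^\star$.} Since $\lambda\wedge(P-p)=0$, we have $\lambda\wedge(\pi^\star-p)=\lambda\wedge(\pi^\star-P)$. So the noise-free part of $U_j(\pi^\star-p)$ is $O(h^\beta)$. For $t\in S_i$,
\begin{align*}
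\nabla\big(\lambda\wedge(\pi^\star-P)\big)(t)={}&\nabla\big(\lambda_i\wedge(\pi^\star-P_i)\big)(t)\\
&+D_t\wedge(\pi^\star-P)(t)+\lambda_i(t)\wedge(P_i-P)(t).
\end{align*}
The first term is $\mathcal F_{i-1}$-measurable, and it is $O(b^\beta)$ by \eqref{A2}. The other two are $O(ah^\beta)$ by \eqref{A3} and \eqref{A4}. Using \eqref{A5} and \eqref{A1}, we obtain
\begin{equation}\label{A6}
\|\mathcal M(\pi^\star-p)\|\le Cuh^\beta .
\end{equation}

{\it Step 4. Invertibility.} For $e\in\mathcal P$, let $\|e\|$ be the Euclidean norm of its coefficients in the variable $x$, and put
\[
\mu_j(e)=\frac1N\sum_i\sum_{t\in S_i}x(t)^je(t).
\]
Let $e$ be one of the $dK$ monomial basis vectors. Since $\lambda=\lambda_\circ+O(h^\gamma)$ on the window,
\begin{equation}\label{A7}
U_j(e)=\lambda_\circ\wedge\mu_j(e)+O(uh^\gamma).
\end{equation}
Since $\nabla e=0$, for $t\in S_i$ we have
\[
\nabla(\lambda\wedge e)(t)=\nabla\big((\lambda_i-\lambda_\circ)\wedge e\big)(t)+D_t\wedge e(t).
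\]
The function $\lambda_i-\lambda_\circ$ vanishes at $s_0$. As a function of $x\in[0,1]$, it therefore has $\|\cdot\|_\beta$-norm at most $CH^{\min\{\beta,1\}}$. Applying \eqref{A2} in the variable $x$ bounds the first term by $Ch^\gamma(b/h)^\beta$. By \eqref{A5} and \eqref{A1}, its contribution to $V_j(e)$ is $O(uh^\gamma)$.

For the second term we use \eqref{A4}. Because $\mathbb E\xi_i\xi_i^\top=I$ and ${\rm tr}\,\Lambda=d-1$, every fixed vector $v$ satisfies
\[
\mathbb E\big[-(\Lambda\xi_i\wedge v)\xi_i\big]=\mathbb E\big[v\,\xi_i^\top\Lambda\xi_i-\Lambda\xi_i\xi_i^\top v\big]=((d-1)I-\Lambda)v .
\]
Hoeffding's inequality and $n^{-1/2}\le Ch^\gamma$ now give
\begin{equation}\label{A8}
V_j(e)=\rho^{-1}((d-1)I-\Lambda)\mu_j(e)+O(uh^\gamma).
\end{equation}
By linearity, \eqref{A7} and \eqref{A8} hold on the same event for all $e\in\mathcal P$, with errors $O(uh^\gamma\|e\|)$.

For any vector $\mu$,
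\[
\|\lambda_\circ\wedge\mu\|=\sqrt2\,\|\Lambda\mu\|,\qquad \lambda_\circ^\top((d-1)I-\Lambda)\mu=(d-1)\lambda_\circ^\top\mu .
\]
Since $\rho\le R$, the main terms of \eqref{A7} and \eqref{A8} together have norm at least $c\|\mu_j(e)\|$. Next, $x(t)\in((i-1)/n,i/n]$ for $t\in S_i$, so
\[
\frac1N\sum_i\sum_{t\in S_i}x(t)^{j+j'}=\frac1{j+j'+1}+O(1/n).
\]
The $K\times K$ Hilbert matrix is positive definite. If $uh^\gamma$ is below a small constant, it follows that $\|(\mu_j(e))_{j<K}\|\ge c\|e\|$, and then that
\begin{equation}\label{A9}
\|\mathcal M(e)\|\ge c\|e\|,\qquad e\in\mathcal P .
\end{equation}

{\it Step 5. Conclusion.} By \eqref{A9}, the minimality of $\hat P$, and \eqref{A6},
\[
c\|\hat P-\pi^\star\|\le\|\mathcal M(\hat P-p)\|+\|\mathcal M(\pi^\star-p)\|\le2\|\mathcal M(\pi^\star-p)\|\le Cuh^\beta .
\]
On the interval in the theorem, $0\le x\le2$ and $\|P-\pi^\star\|\le Ch^\beta$. This proves Theorem \ref{upper}. \hfill$\blacksquare$

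\section{Proof of Theorem 2}

Fix a smooth nondecreasing function $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$. Put
\[
\phi(t)=\Phi\Big(\frac{t-1+h}h\Big),\qquad \chi(x)=\Phi(x)-\Phi(x-1).
\]
Then $\chi$ is supported in $[0,2]$, $\chi(1)=1$, and $\sum_{k\in\mathbb Z}\chi(x-k)=1$. Let $\ell_j=2^j\ell$, and let $J\ge0$ be the least index with $\ell_J\ge h$, so that $\ell_J<2h$.

We shall use the following bound, valid for $0<s\le2$:
\begin{equation}\label{B1}
\|f^{(i)}\|_\infty\le Gs^{-i}\ \ (0\le i\le K)\quad\Longrightarrow\quad\|f\|_\beta\le CGs^{-\beta}.
\end{equation}
It follows by treating increments shorter and longer than $s$ separately.

We first prove two lemmas. The first expands the AUV path so that each coefficient is known before its basis function begins.

\begin{lemma}\label{causal}
There are a linear map $p\mapsto\bar p$, finitely many smooth scalar functions $g_\alpha$ not depending on $p$, and linear maps $p\mapsto c_\alpha\in\mathbb R^d$, such that $\phi\bar p=\sum_\alpha c_\alpha g_\alpha$ on $[0,1]$. Each $\alpha$ has a level $j(\alpha)\in\{0,\dots,J\}$ and a start time $s_\alpha<1$. For all $p\in\mathcal A$ the following hold.

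(i) The restriction of $\bar p$ to $[0,t]$ depends only on $p$ up to time $t-\ell$, and $\|(p-\bar p)^{(i)}\|_\infty\le CA\ell^{m-i}$ for $0\le i\le m$.

(ii) $g_\alpha$ vanishes up to time $s_\alpha$, and $c_\alpha$ depends only on $p$ up to time $s_\alpha$.

(iii) $\sum_{j(\alpha)=j}|g_\alpha^{(i)}(t)|\le C\ell_j^{-i}$ for all $t$, all $j$ and $0\le i\le K$.

(iv) Level $J$ has at most $C$ members, and $\|c_\alpha\|\le C$ on that level.

(v) On a level $j<J$ we have $\|c_\alpha\|\le CA\ell_j^m$. Moreover,
\[
\sum_{j(\alpha)<J}\ell_{j(\alpha)}^{1-2m}\|c_\alpha\|^2\le CA^2h .
\]
\end{lemma}

\begin{proof}
For integers $k$ with $k\ell_j<1$, put $\chi_{jk}(t)=\chi(t/\ell_j-k)$. With $s=(k-1)\ell_j$, define the polynomial
\[
\pi_{jk}(t)=\sum_{i<m}p^{(i)}(s)\frac{(t-s)^i}{i!}+\frac{p^{(m-1)}(s)-p^{(m-1)}(s-\ell_j)}{\ell_j}\,\frac{(t-s)^m}{m!}.
\]
The rule $p\mapsto\pi_{jk}$ reproduces polynomials of degree at most $m$. Let $Q_j=\sum_k\chi_{jk}\pi_{jk}$ and $\bar p=Q_0$.

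The causality statement in (i) is immediate. The function $p-\pi_{0k}$ vanishes at $s$ together with its first $m-1$ derivatives, and its $m$-th derivative is bounded by $2A$. Leibniz's rule applied to $p-\bar p=\sum_k\chi_{0k}(p-\pi_{0k})$ completes (i).

Now write
\[
\phi Q_0=\sum_k\phi\chi_{Jk}\pi_{Jk}+\sum_{j<J}\sum_{k,k'}\phi\chi_{jk}\chi_{j+1,k'}\,(\pi_{jk}-\pi_{j+1,k'}).
\]
In the last sum, only pairs with $-1\le k-2k'\le3$ contribute. Expand each polynomial in powers of $t/\ell_j-k$, with $j=J$ in the first sum. This produces the functions
\[
\phi\chi_{Jk}\,(t/\ell_J-k)^i\quad\text{and}\quad\phi\chi_{jk}\chi_{j+1,k'}\,(t/\ell_j-k)^i,\qquad0\le i\le m,
\]
on levels $J$ and $j$ respectively. Those not identically zero on $[0,1]$ are the $g_\alpha$, and $s_\alpha=k\ell_{j(\alpha)}$. Their supports have bounded overlap on each level, and $\ell_j<2h$. This gives (iii). Since the derivatives of $p$ are bounded and only boundedly many $\chi_{Jk}$ meet $[1-h,1]$, we also get (iv). On level $J$, (ii) is clear.

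Let $j<J$ and $\tilde p(x)=p(\ell_j(x+k))$. The coefficient $c_\alpha$ is a linear combination of values of $\tilde p,\dots,\tilde p^{(m-1)}$ at integers in $[-7,-1]$, which proves (ii). The combination depends only on $i$ and $k-2k'$, and it vanishes on polynomials of degree at most $m$. Taylor's formula at $-7$ with integral remainder gives
\[
c_\alpha=\int\tilde p^{(m)}(x)\,\omega(x)\,dx=\ell_j^{m-1/2}\int p^{(m)}(t)\,\omega_{jk}(t)\,dt,
\]
where $\omega_{jk}(t)=\ell_j^{-1/2}\omega(t/\ell_j-k)$. Here $\omega$ is one of at most $5(m+1)$ piecewise polynomial functions supported in $[-7,-1]$. Testing on $x^m$ shows that $\int\omega=0$. The bound $\|c_\alpha\|\le CA\ell_j^m$ follows at once.

Fix one such $\omega$ and let $j\le j'$. Since $\omega_{jk}$ has mean zero,
\[
|\langle\omega_{jk},\omega_{j'k'}\rangle|\le C2^{-(j'-j)/2}\,v_{kk'},
\]
where $v_{kk'}$ is the variation of $t\mapsto\omega(t/\ell_{j'}-k')$ on $[(k-7)\ell_j,(k-1)\ell_j]$. These intervals have bounded overlap, so $\sum_kv_{kk'}\le C$. For fixed $k$ only boundedly many $k'$ contribute, so $\sum_{k'}v_{kk'}\le C$. The Gram matrix of the $\omega_{jk}$ thus has bounded absolute row sums. As usual for almost orthogonal systems, Schur's test gives
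\[
\sum_{j,k}|\langle f,\omega_{jk}\rangle|^2\le C\|f\|_{L^2}^2 .
\]
For the retained indices, $(k+2)\ell_j>1-h$, $k\ell_j<1$ and $\ell_j<h$. Hence $\omega_{jk}$ is supported in $[1-10h,1]$. Taking for $f$ each coordinate of $p^{(m)}$ restricted to this interval proves (v).
\end{proof}

The second lemma is a discrete form of the Hellinger process bound \citep{jacod}. For probability measures write $\mathsf H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$.

\begin{lemma}\label{hell}
Let $\mathbb Q_0$ and $\mathbb Q_1$ be laws of a finite random sequence, generated by transition kernels $\kappa_i^0$ and $\kappa_i^1$. Suppose that, along every sequence, $\sum_i\mathsf H^2(\kappa_i^0,\kappa_i^1)\le\epsilon<1$. Then the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $\sqrt{2\epsilon}$.
\end{lemma}
\begin{proof}
Let $z_i=1-\mathsf H^2(\kappa_i^0,\kappa_i^1)>0$, and generate a third law with the kernels $\sqrt{\kappa_i^0\kappa_i^1}/z_i$. Then $z=\int\sqrt{d\mathbb Q_0\,d\mathbb Q_1}$ is the expectation of $\prod_iz_i$ under that law. Since $\prod_iz_i\ge1-\epsilon$, we have $z\ge1-\epsilon$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\sqrt{1-z^2}\le\sqrt{2\epsilon}$.
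\end{proof}

\underline{\it Proof of Theorem 2}. It suffices to treat $\beta\ge m-1/2$. Indeed, at smoothness $m-1/2$ we have $h\ge c$, so the theorem gives a constant lower bound there. For smaller $\beta$, the class $\Sigma$ contains the class of smoothness $m-1/2$ with a smaller $L$, and the value of $\nu$ for the latter is no larger.

Put $\theta=\beta+1/2-m\ge0$ and $\delta=\eta^2h^\beta$. The constant $\eta\in(0,1]$ will be chosen last, and the constants $C$ below do not depend on it. Fix a tracker.

{\it Step 1. Two random targets.} We select a family of {\it active} functions $g_\alpha$ with weights $w_\alpha$, and two functions $M$ and $E$ that depend on $p$.

\begin{itemize}
\item {\it Case (a): $\ell=\tau_+$.} All functions of Lemma \ref{causal} are active, and $M=0$. The weights are $w_\alpha=\eta h^\beta$ on level $J$, and $w_\alpha=\eta\ell^\theta\ell_j^{m-1/2}$ on a level $j<J$.
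\item {\it Case (b): $\ell<\tau_+$.} None of those functions is active, and $M=\phi\bar p$. In this case $\ell\ge\Delta$.
\end{itemize}

In either case, if $\sigma>T^\beta$, put $E=\phi(p-\bar p)$. If $\sigma\le T^\beta$, put $E=0$ and add one {\it sample function} for each $t_k\in(1-h,1]$:
\[
g_\alpha(t)=\chi(t/T-k+1),\qquad c_\alpha=\phi(t_k)(p-\bar p)(t_k),\qquad w_\alpha=\eta T^\beta .
\]
This function equals $1$ at $t_k$ and $0$ at all other sampling times. From now on, sums over $\alpha$ run over the active family. In all cases,
\begin{equation}\label{B2}
\phi p=M+\sum_\alpha c_\alpha g_\alpha+E\qquad\text{at every sampling time.}
\end{equation}

Let the $X_\alpha\in\mathbb R^d$ be independent of each other, of the seed and of the noise. Give them the density $\varrho^2$, where $\varrho\ge0$ is a fixed smooth function supported in the unit ball. For $\zeta\in\{0,1\}$, define
\begin{equation}\label{B3}
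P^\zeta=\frac{x_0+\sum_\alpha w_\alpha X_\alpha g_\alpha+\zeta\delta M}{1+\zeta\delta\phi},
\end{equation}
where $x_0$ is a fixed vector with $\|x_0\|=(2r+R)/2$.

{\it Step 2. Admissibility.} We show that $\|P^\zeta-x_0\|_\beta\le C\eta$ for all $p\in\mathcal A$ and all values of the $X_\alpha$.

By \eqref{B1}, the sample functions and level $J$ each contribute at most $C\eta$ to $\|\sum w_\alpha X_\alpha g_\alpha\|_\beta$. In case (a), let $F_j$ be the contribution of a level $j<J$. By Lemma \ref{causal}(iii),
\[
\|F_j^{(i)}\|_\infty\le C\eta\,2^{-j\theta}\ell_j^{\beta-i},\qquad 0\le i\le K .
\]
If $\theta>0$, then \eqref{B1} gives $\sum_j\|F_j\|_\beta\le C\eta$. If $\theta=0$, then $\beta=K-1/2$. The derivatives of order less than $K$ then sum geometrically to at most $C\eta$, and
\[
\sum_j\|F_j^{(K-1)}(t)-F_j^{(K-1)}(s)\|\le C\eta\sum_j\min\{\ell_j^{1/2},|t-s|\ell_j^{-1/2}\}\le C\eta|t-s|^{1/2}.
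\]
So $\|\sum w_\alpha X_\alpha g_\alpha\|_\beta\le C\eta$ in all cases.

In case (b) we claim that $\|M\|_\beta\le Ch^{-\beta}$. If $\beta\le m$, then $K\le m$, and the first $K$ derivatives of $\bar p$ are bounded by Lemma \ref{causal}(i). The claim then follows from \eqref{B1} with $s=h$. If $\beta>m$, then Lemma \ref{causal}(iii)--(v), \eqref{B1} and \eqref{F3} give
\[
\|M\|_\beta\le Ch^{-\beta}+CA\sum_{j<J}\ell_j^{m-\beta}\le C(h^{-\beta}+A\ell^{m-\beta})\le Ch^{-\beta}.
\]

Thus $\|\delta M\|_\beta+\|\delta\phi\|_\beta\le C\eta^2$, and $\|(1+\zeta\delta\phi)^{-1}\|_\beta\le C$. Since $\|fg\|_\beta\le C\|f\|_\beta\|g\|_\beta$, the bound $\|P^\zeta-x_0\|_\beta\le C\eta$ follows. Hence $P^\zeta\in\Sigma$ for small $\eta$. Finally, $P^\zeta$ depends on $p$ only through $M$. By Lemma \ref{causal}(i), for each fixed value of $(X_\alpha)$, formula \eqref{B3} is a strategy with delay $\Delta$.

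{\it Step 3. A common description of the data.} Define
\[
Y_\alpha=X_\alpha-\frac{\zeta\delta c_\alpha}{w_\alpha},\qquad Z=x_0+\sum_\alpha w_\alpha Y_\alpha g_\alpha-p .
\]
By \eqref{B2} and \eqref{B3}, at every sampling time,
\begin{equation}\label{B4}
(1+\zeta\delta\phi)(P^\zeta-p)=Z-\zeta\delta E .
\end{equation}
A positive factor does not change a bearing, so $\lambda=\dir(Z-\zeta\delta E)$ at these times.

Consider the modified experiment in which the measurements are
\begin{equation}\label{B5}
y(t_k)=\dir_r\big(Z(t_k)-\zeta\delta E(t_k)\big)+\sigma\varepsilon_k,\qquad\dir_r(q)=\frac q{\max\{\|q\|,r\}} .
\end{equation}
The map $\dir_r$ is $1/r$-Lipschitz on $\mathbb R^d$. Drive the true and the modified experiment with the same seed, noise and $(X_\alpha)$. If the true run keeps the stand-off distance, then the vector in \eqref{B4} has norm at least $r$ at every sample. By induction, the two runs then coincide.

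Each active $\alpha$ has an index $k(\alpha)\in\{0,\dots,1/T\}$ such that $g_\alpha(t_k)=0$ for $k<k(\alpha)$, and $c_\alpha$ depends only on $p$ up to time $t_{k(\alpha)}$. For a sample function this is its own index. For the others it is the least $k\ge0$ with $t_k\ge s_\alpha$, by Lemma \ref{causal}(ii).

Form the following record of the modified experiment. It begins with the seed. Then, for $k=0,\dots,1/T$, it lists the $Y_\alpha$ with $k(\alpha)=k$ in a fixed order, followed by $y(t_k)$. Let $\mathbb Q_\zeta$ be its law.

The path up to time $t_k$ is a function of the seed and of $y(t_0),\dots,y(t_{k-1})$, and this function does not depend on $\zeta$. Consequently, $c_\alpha$ is determined by the entries before $Y_\alpha$, while $X_\alpha$ is independent of those entries. Similarly, $Z(t_k)$ and $E(t_k)$ are determined by the entries before $y(t_k)$, while $\varepsilon_k$ is independent of those entries.

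{\it Step 4. The two laws are close.} The two kernels for $Y_\alpha$ are translates of $\varrho^2$ that differ by the shift $\delta c_\alpha/w_\alpha$. They satisfy
\[
\mathsf H^2=\tfrac12\|\varrho(\cdot+\delta c_\alpha/w_\alpha)-\varrho\|_{L^2}^2\le C\delta^2\|c_\alpha\|^2/w_\alpha^2 .
\]
The two kernels for $y(t_k)$ are equal if $\sigma\le T^\beta$. Otherwise they are Gaussian, and \eqref{B5} gives $\mathsf H^2\le\delta^2\|E(t_k)\|^2/(8r^2\sigma^2)$.

There are at most $2h/T$ sampling times in $(1-h,1]$. By Lemma \ref{causal}(i) and \eqref{F1}, the measurements and the sample functions contribute in total at most
\[
C\,\frac hT\,\frac{\delta^2A^2\ell^{2m}}{\eta^2\max\{\sigma,T^\beta\}^2}\le C\eta^2\,\frac{A^2\ell^{2m}h^{2\beta+1}}{\nu}\le C\eta^2 .
\]
In case (a), level $J$ contributes at most $C\eta^2$, by Lemma \ref{causal}(iv). In that case $\ell^{2\theta}=\nu/\ell^{2m}$. By Lemma \ref{causal}(v), the levels $j<J$ contribute at most
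\[
\frac{C\delta^2}{\eta^2\ell^{2\theta}}\sum_{j(\alpha)<J}\ell_{j(\alpha)}^{1-2m}\|c_\alpha\|^2\le C\eta^2\,\frac{A^2\ell^{2m}h^{2\beta+1}}{\nu}\le C\eta^2 .
\]
These bounds hold along every record, because the tracker always produces a path in $\mathcal A$. Fix $\eta$ small enough for Step 2, and small enough that Lemma \ref{hell} bounds the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ by $1/4$.

{\it Step 5. The two targets are far apart.} Let $\epsilon=r\delta/10$. Consider the following events, both determined by the record:
\begin{align*}
\Omega_0&=\big\{\|Z(1)\|\ge r,\ \ \|\hat P(1)-p(1)-Z(1)\|\le\epsilon\big\},\\
\Omega_1&=\Big\{\Big\|\hat P(1)-p(1)-\frac{Z(1)-\delta E(1)}{1+\delta}\Big\|\le\epsilon\Big\}.
\end{align*}
We have $\phi(1)=1$. By \eqref{B4} and the coupling in Step 3, the probability of an $\epsilon$-successful true run against $P^\zeta$ is at most $\mathbb Q_\zeta(\Omega_\zeta)$.

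For small $\nu_0$ we have $\|E(1)\|\le CA\ell^m\le r/2$. If $\|Z(1)\|\ge r$, then
\[
\Big\|Z(1)-\frac{Z(1)-\delta E(1)}{1+\delta}\Big\|=\frac\delta{1+\delta}\|Z(1)+E(1)\|\ge\frac{r\delta}4>2\epsilon .
\]
So $\Omega_0$ and $\Omega_1$ are disjoint, and $\mathbb Q_0(\Omega_0)+\mathbb Q_1(\Omega_1)\le5/4$.

For one value of $\zeta$, the success probability averaged over $(X_\alpha)$ is therefore at most $5/8<2/3$. Some fixed value of $(X_\alpha)$ then gives a strategy with delay $\Delta$ and success probability less than $2/3$. Since $\epsilon=(r\eta^2/10)h^\beta$, this proves Theorem \ref{lower}. \hfill$\blacksquare$

\end{document}
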